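\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathcal P}
\newcommand{\En}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}

\title[The exponential cost of impulse controllability]{Subharmonic Limits and the Exponential Cost of Impulse Approximate Controllability for Weakly Degenerate Parabolic Equations with Robin Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

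\begin{document}

\begin{abstract}
We consider $\partial_ty-(ay_x)_x+qy=0$ on $(0,1)$, where $a>0$ and $1/a$, $q$ are integrable, with any real Robin or Dirichlet condition at each end. One impulse, applied at time $\tau$ on any set $\omega$ of positive measure, can reduce the state at time $T$ to $\epsilon$ times its initial norm. For a class of sets containing all non-dense finite unions of intervals, we find the exact asymptotics of the logarithm of the cost as $\epsilon\to0$, uniformly for $0<\tau<T\le T_0$. It is given by an extremal problem for subharmonic functions and does not depend on $q$ or on the boundary conditions. For fixed times it equals $c\sqrt{\log(1/\epsilon)/(T-\tau)}$, with $c$ explicit when $\omega$ is an interval, and it is the same for every nonzero initial state.
\end{abstract}

\maketitle

\section{Introduction}

An impulse control acts on a system once and then lets it evolve freely. For a parabolic equation, such a control can in general only bring the state close to zero. The basic quantitative question is how large it must be for a given accuracy. We study this question for the system
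\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_t y-(a(x)y_x)_x+q(x)y=0 &&\text{in }(0,1)\times\big((0,T)\setminus\{\tau\}\big),\\
&y(\cdot,\tau)=y(\cdot,\tau^-)+1_\omega f &&\text{in }(0,1),\\
&\beta_0y(0,t)-\beta_1(ay_x)(0,t)=0 &&\text{in }(0,T),\\
&\beta_2y(1,t)+\beta_3(ay_x)(1,t)=0 &&\text{in }(0,T),\\
&y(\cdot,0)=y_0 &&\text{in }(0,1),
\end{aligned}\right.
\end{equation}
where $0<\tau<T$, $y_0\in L^2(0,1)$, $f\in L^2(\omega)$, and all data are real. The following assumption is in force throughout.

\begin{hypothesis}\label{H1}\leavevmode
\begin{enumerate}
\item $a:(0,1)\to(0,\infty)$ is measurable, and $1/a,\,q\in L^1(0,1)$.
\item $(\beta_0,\beta_1)\ne(0,0)$ and $(\beta_2,\beta_3)\ne(0,0)$.
\item $\omega\subset(0,1)$ is a measurable set of positive measure.
\end{enumerate}
\end{hypothesis}

The model case is $a(x)=x^\alpha$ with $0\le\alpha<1$. However, $a$ may be discontinuous or unbounded, and it may degenerate at infinitely many points.

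Our starting point is the paper of El Baggari and Ouelddris \cite{EO}. They treat $a=x^\alpha$ with $0<\alpha<1$ and $q=0$, a Robin condition at $0$ with $\beta_0\beta_1\ge0$ and $\beta_1\neq0$, a Dirichlet condition at $1$, and $\omega=(0,\kappa)$. By logarithmic convexity, they bound the cost of reaching the relative accuracy $\epsilon$ by
\begin{equation}\label{old}
\epsilon^{-\beta}e^{C(1+\frac1{T-\tau})}
\end{equation}
for some $\beta,C>0$. They leave open the case of an interior control region.

For the heat equation with a bounded potential, Phung, Wang and Xu \cite{PWX} obtained a bound which, for bounded times, has the form
\begin{equation}\label{pwx}
\exp\Big(\frac C{T-\tau}+C\sqrt{\frac{\log(1/\epsilon)}{T-\tau}}\Big).
\end{equation}
Bounds of this form follow from spectral inequalities of Lebeau--Robbiano type \cite{LR}. For $a=x^\alpha$ and open sets, a spectral inequality was proved and applied to impulse control by Buffe and Phung \cite{BP}, and the optimal exponent was reached by Buffe, Phung and Slimani \cite{BPS}. These papers impose a Dirichlet condition at $0$ when $\alpha<1$. They also cover $1\le\alpha<2$, which we do not.

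More recently, a bound of the form \eqref{pwx} was stated in \cite{ZEO} for degenerate singular equations with $\omega=(0,\kappa)$. Liu and Wu \cite{LW} found the optimal exponent on measurable sets for boundary-degenerate operators in higher dimensions. Measurable coefficients bounded above and below are treated in \cite{AlE,ApE}.

None of these results identifies the constant in the exponential. Constants of this kind are studied in \cite{LL}, and \cite{G} describes the recent determination of the constant for fast boundary control of the one-dimensional heat equation. For impulse control we know of no such result, even when $a=1$.

We use the same notions of controllability and cost as \cite{EO}.

\begin{definition}
System \eqref{sys} is \emph{null approximately impulse controllable} at time $T$ if, for all $\epsilon>0$ and $y_0\in L^2(0,1)$, the set
\[
\mathcal R_{T,\epsilon,y_0}=\{f\in L^2(\omega):\ \|y(\cdot,T)\|\le\epsilon\|y_0\|\}
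\]
is nonempty. The \emph{cost of $y_0$} and the \emph{cost} are
\[
\PP(T,\epsilon;y_0)=\inf_{f\in\mathcal R_{T,\epsilon,y_0}}\|f\|_{L^2(\omega)},\qquad
\PP(T,\epsilon)=\sup_{\|y_0\|=1}\PP(T,\epsilon;y_0).
\]
\end{definition}

Our results are expressed in the variables
\begin{equation}\label{var}
\begin{gathered}
\ell=\int_0^1a^{-1/2},\qquad \vartheta(x)=\frac\pi\ell\int_0^xa^{-1/2},\qquad E=\vartheta(\omega)\subset(0,\pi),\\
\delta=\frac{\pi^2}{\ell^2}(T-\tau),\qquad L=\log\frac1\epsilon .
\end{gathered}
\end{equation}
We write points of $\C$ as $\zeta=\theta+is$. A function $w$ on $\C$ is called \emph{symmetric} if $w(\zeta)=w(-\zeta)=w(\bar\zeta)=w(\zeta+2\pi)$.

\begin{definition}
Put $B_m(s)=m+s^2/4$ for $0\le m<\infty$, and $B_\infty(s)=|s|$. For $m\in[0,\infty]$, let $\mathcal S_m$ be the set of symmetric subharmonic functions $w$ on $\C$ such that $w(\theta+is)\le B_m(s)$ and $\max_\R w=0$. We set
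\[
\Phi(m)=\sup\{k\ge0:\ \text{some }w\in\mathcal S_m\text{ satisfies }w\le-k\text{ a.e.\ on }E\},\qquad \gamma=\Phi(\infty).
\]
\end{definition}

These numbers depend only on $E$. We shall see that $\gamma$ is finite and that $\gamma\sqrt m\le\Phi(m)\le\gamma\sqrt m+\gamma^2$ for finite $m$. Our first result is an observation estimate at one time, proved in Section \ref{s3}.

\begin{lemma}\label{obs}
Assume Hypothesis \ref{H1}, and let $T_0,\eta>0$. There is $\epsilon_0\in(0,1)$ such that, for $0<\epsilon\le\epsilon_0$ and $0<\tau<T\le T_0$, every solution $u$ of \eqref{sys} with $f=0$ satisfies
\begin{equation}\label{obsineq}
\|u(\cdot,T)\|\le\exp\Big(\frac{\Phi(\delta L)+\eta(1+\sqrt{\delta L})}{\delta}\Big)\|u(\cdot,T-\tau)\|_{L^2(\omega)}+\epsilon\|u(\cdot,0)\|.
\end{equation}
\end{lemma}

This gives controllability from every set of positive measure, which answers the question left in \cite{EO}. Our main result, Theorem \ref{main}, shows that the resulting bound is exact under one more assumption.

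\begin{hypothesis}\label{H2}
We have $\overline E\ne[0,\pi]$, and $\limsup_{r\to0}|E\cap(\theta-r,\theta+r)|/r>0$ for every $\theta\in\overline E$.
\end{hypothesis}

This holds whenever $\omega$ is a finite union of open intervals and is not dense in $(0,1)$. Under both hypotheses we prove that
\[
\log\PP(T,\epsilon)=(1+o(1))\,\frac{\Phi(\delta L)}{\delta}\qquad\text{as }\epsilon\to0,
\]
uniformly for $0<\tau<T\le T_0$. For fixed $\tau$, the same formula holds for the cost of each nonzero initial state. In the setting of \cite{EO}, with $\tau$ and $T$ fixed, it reads
\begin{equation}\label{model}
\log\PP(T,\epsilon)\sim\frac{4}{\pi(2-\alpha)}\,\log\cot\Big(\frac\pi4\kappa^{1-\alpha/2}\Big)\,\sqrt{\frac{\log(1/\epsilon)}{T-\tau}} .
\end{equation}

The proof builds on several known ideas. The elliptic extension of sums of eigenfunctions comes from \cite{LR}, and its combination with reflections and a stream function from Alessandrini and Escauriaza \cite{AlE}. Limits of rescaled logarithms are a classical tool for entire functions \cite{Az} and for quasiregular maps \cite{EL}. Spectral multipliers built from the wave equation go back to \cite{CGT}. We add two ingredients. The first is that the rescaled logarithms have ordinary subharmonic limits, although $1/a$ is only integrable. The second is a construction of nonnegative sums of eigenfunctions with a prescribed limit.

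Section \ref{s2} recalls well-posedness and puts the operator in a normal form. Section \ref{s3} contains the compactness result and the proof of Lemma \ref{obs}. Section \ref{s4} gives the lower bound and the main theorem, and Section \ref{s5} lists what remains open.

\section{Well-posedness of the system}\label{s2}

Let $\A u=(au')'-qu$. Its domain consists of the functions $u$ such that $u$ and $au'$ are absolutely continuous on $[0,1]$, $\A u\in L^2(0,1)$, and the boundary conditions of \eqref{sys} hold. We use the following classical facts; see \cite[Chapters 3, 4 and 10]{Z}.

\begin{proposition}\label{SL}
Consider $-(pu')'+qu=\lambda\varrho u$ on a compact interval, with $p,\varrho>0$ a.e., $1/p,q,\varrho\in L^1$, and fixed real separated boundary conditions. The associated operator is self-adjoint in $L^2(\varrho)$ and has an orthonormal basis of eigenfunctions $u_n$, with simple eigenvalues $\lambda_1<\lambda_2<\cdots$. The function $u_n$ has exactly $n-1$ interior zeros, and $\lambda_n/n^2\to\pi^2(\int\sqrt{\varrho/p})^{-2}$. The number $\lambda_n$ depends continuously on $(1/p,q,\varrho)\in(L^1)^3$. With a suitable choice of sign, so do $u_n$ and $pu_n'$, in the uniform norm.
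\end{proposition}

In particular $\A$ generates a semigroup, and \eqref{sys} has a unique mild solution. It satisfies
\begin{equation}\label{mild}
y(\cdot,T)=e^{(T-\tau)\A}\big(e^{\tau\A}y_0+1_\omega f\big).
\end{equation}

We now remove $q$ and the Robin coefficients by the ground state and Liouville transformations. Replace each Dirichlet condition in \eqref{sys}, if there is any, by a Neumann condition. Let $(\lambda_*,h)$ be the first eigenpair of $-(ah')'+qh=\lambda h$ with the resulting conditions. The function $h$ cannot vanish at an endpoint, since $ah'$ would vanish there too. So we may take $h>0$ on $[0,1]$.

Since $\vartheta'>0$ a.e., both $\vartheta$ and its inverse are absolutely continuous, and $|E|>0$. Define $\sigma$ and $\mathcal T$ by
\[
\sigma\circ\vartheta=h^2/\vartheta',\qquad (\mathcal Ty)\circ\vartheta=y/h .
\]
Then $\int_0^\pi\sigma=\int_0^1h^2$ and $\int_0^\pi\sigma^{-1}=\pi^2\ell^{-2}\int_0^1(ah^2)^{-1}$ are finite. The map $\mathcal T$ is unitary from $L^2(0,1)$ onto $L^2((0,\pi),\sigma\dd\theta)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ in the latter space too, and $\|u\|_E=\|1_Eu\|$. The identities
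\[
\big(\sigma(\mathcal Ty)'\big)\circ\vartheta=\frac{\ell^2}{\pi^2}(h\,ay'-y\,ah'),\qquad (h\,ay'-y\,ah')'=h(\A y+\lambda_*y)
\]
show that
\begin{equation}\label{normal}
-\mathcal T\A\mathcal T^{-1}=\lambda_*+\frac{\pi^2}{\ell^2}H,\qquad Hu=-\sigma^{-1}(\sigma u')'.
\end{equation}
Here $H$ has the condition $u=0$ at each Dirichlet end of \eqref{sys}, and $\sigma u'=0$ at each other end.

Thus $H\ge0$. Let $\mu_n^2$, with $\mu_n\geq 0$, be its eigenvalues and $\psi_n$ its normalized eigenfunctions. We have
\begin{equation}\label{eig}
\mu_n/n\to1,\qquad \|\psi_n\|_\infty\le Cn,\qquad\|\sigma\psi_n'\|_\infty\le C\mu_n^2 .
\end{equation}
The first relation is in Proposition \ref{SL}. The second follows from $\int|\psi_n'|\le\mu_n(\int\sigma^{-1})^{1/2}$ and $\|\psi_n\|=1$. For the third, $\sigma\psi_n'$ vanishes somewhere in $[0,\pi]$ and has derivative $-\mu_n^2\sigma\psi_n$.

Finally, we extend $\sigma$ to an even $2\pi$-periodic function. We extend $\psi_n$ by odd reflection at Dirichlet ends and by even reflection at the other ends. The eigenvalue equation then holds on $\R$. Moreover $\psi_n(-\theta)=\pm\psi_n(\theta)$ and $\psi_n(\theta+2\pi)=\pm\psi_n(\theta)$, with signs independent of $n$.

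\section{The observation estimate via subharmonic limits}\label{s3}

\subsection{The extremal function}

We use standard potential theory \cite{Ho,Ra}, and in particular the following compactness principle \cite[Chapter III]{Ho}.

\smallskip
\noindent\textbf{(H)} Let $w_j$ be subharmonic on $\C$ and locally uniformly bounded above. Either $w_j\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function. If $w_j\to w$ in $L^1_{\rm loc}$ with $w$ subharmonic, then $\limsup w_j(\zeta_j)\le w(\zeta)$ whenever $\zeta_j\to\zeta$. Also $\limsup w_j=w$ outside a polar set, hence a.e.\ on every line.
\smallskip

The next three facts are also classical. We include their short proofs.

\begin{lemma}\label{pot}
Let $w\not\equiv-\infty$ be subharmonic on $\C$, with Riesz measure $\nu=\Delta w/2\pi$.
\begin{enumerate}
\item[(a)] For every segment $I$, $w(\cdot+\zeta)\to w$ in $L^1(I)$ as $\zeta\to0$.
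\item[(b)] If $w\le k$ a.e.\ on a set $A\subset\R$ of positive upper density at $\theta_0$, then $w(\theta_0)\le k$.
\item[(c)] If $w(\zeta_0+it)\le C+c\log t$ for a.e.\ $t\in(0,1)$, then $\nu(\{\zeta_0\})\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a large disc, $w$ is a harmonic function plus the integral of $\log|\cdot-p|\dd\nu(p)$ over that disc. Part (a) holds because $p\mapsto\log|\cdot-p|$ is continuous with values in $L^1(I)$.

For (b), we may assume $\theta_0=0$ and $w(0)>-\infty$. Take $r\to0$ with $|A\cap(-r,r)|\ge cr$. The mean of $\log|\cdot-p|$ over $A\cap(-r,r)$ tends to $\log|p|$ for $p\neq0$. It lies between $\log|p|-C$ and $C$, as one sees by separating $|p|\ge2r$ from $|p|<2r$. By dominated convergence, the means of $w$ tend to $w(0)$.

For (c), take $\zeta_0=0$. The mean of $\log|it-p|$ over $0<t<r$ lies between $\log r-2$ and $C$. Divided by $\log r$, it tends to $1$ if $p=0$ and to $0$ otherwise. So the mean of $w$, divided by $\log r$, tends to $\nu(\{0\})$.
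\end{proof}

\begin{lemma}\label{Phi}\leavevmode
\begin{enumerate}
\item[(a)] If $E$ is a finite union of nondegenerate intervals, then $\gamma=\max_{[-1,1]}\mathcal G$, where $\mathcal G$ is the Green function of $\C\setminus\cos(\overline E)$ with pole at infinity.
\item[(b)] For every measurable $E$ of positive measure, $\gamma\le2\log\cot(|E|/4)$.
\item[(c)] For $0\le m<\infty$,
\[
\gamma\sqrt m\le\Phi(m)\le\gamma\sqrt m+\gamma^2,\qquad \Phi(m)\ge\tfrac14\max_{[0,\pi]}\dist(\cdot,E)^2 .
\]
\item[(d)] $\Phi$ is continuous on $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\mathcal G(\cos\zeta)$ is continuous, symmetric and subharmonic, and it equals $|s|+O(1)$. The Phragm\'en--Lindel\"of principle in the two half-planes gives $\mathcal G\circ\cos-\max_{[-1,1]}\mathcal G\in\mathcal S_\infty$. Hence $\gamma\ge\max_{[-1,1]}\mathcal G$.

Conversely, let $w\in\mathcal S_\infty$ satisfy $w\le-k$ a.e.\ on $E$. By Lemma \ref{pot}(b), this holds on all of $\overline E$. The function $w+k-\mathcal G\circ\cos$ is bounded above, is nonpositive on $\pm\overline E+2\pi\mathbb Z$, and is subharmonic off this set. So it is nonpositive. Evaluating at a real zero of $w$ gives $k\le\max_{[-1,1]}\mathcal G$.

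(b) We use the sharp Remez inequality of Tikhonov and Yuditskii \cite{TY}: a polynomial of degree at most $n$ that is bounded by $1$ on a subset of the unit circle of length $2\pi-r$ is bounded on the circle by $T_n(\sec(r/4))$, where $T_n$ is the Chebyshev polynomial. Hence, if $p$ has degree $n$ and $|p|\le1$ on $\cos(E)$, then
\[
|p|\le T_{2n}\big(1/\sin(|E|/2)\big)\le\cot^{2n}(|E|/4)\quad\text{on }[-1,1].
\]
For a finite union of intervals, $\mathcal G$ is the supremum of $n^{-1}\log|p|$ over all such $n\geq1$ and $p$. So (b) follows from (a) in this case.

In general, let $w\in\mathcal S_\infty$ satisfy $w\le-k$ a.e.\ on $E$, and let $0<\eta<|E|$. The open set $\{w<-k+\eta\}\cap(0,\pi)$ contains a finite union of intervals of measure $|E|-\eta$. Apply the previous case to it and let $\eta\to0$.

(c) If $w\in\mathcal S_\infty$ and $m>0$, then $\sqrt m\,w\in\mathcal S_m$. This gives the first inequality.

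Next let $w\in\mathcal S_m$ satisfy $w\le-k<0$ a.e.\ on $E$, and put $\Lambda=\sqrt{m+k}$. The function $\Lambda|s|-k$ equals $B_m(s)$ at $|s|=2\Lambda$. Define $\tilde w=\max(w,\Lambda|s|-k)$ for $|s|<2\Lambda$, and $\tilde w=\Lambda|s|-k$ elsewhere. Then $\tilde w$ is subharmonic by the gluing lemma, and $\tilde w\le\Lambda|s|$ by Phragm\'en--Lindel\"of. Thus $\tilde w/\Lambda\in\mathcal S_\infty$, and $k\le\gamma\sqrt{m+k}$. This implies $k\le\gamma\sqrt m+\gamma^2$.

For the last inequality, let $\xi\in[0,\pi]$. The function $\frac14\big(s^2-\dist(\theta,\pm\xi+2\pi\mathbb Z)^2\big)$ is locally a maximum of finitely many harmonic functions, and it belongs to $\mathcal S_0\subset\mathcal S_m$.

(d) The function $\Phi$ is nondecreasing on $[0,\infty)$. For $0<r<1$ we have $r\mathcal S_m\subset\mathcal S_{rm}$, so $\Phi(rm)\ge r\Phi(m)$. This gives continuity on $(0,\infty)$. If $k<\Phi(0+)$, choose $w_j\in\mathcal S_{1/j}$ with $w_j\le-k$ a.e.\ on $E$. By (H), a subsequence converges to some $w\in\mathcal S_0$ with the same property. Hence $k\le\Phi(0)$.
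\end{proof}

\subsection{Subharmonic limits}

Let $u=\sum c_n\psi_n$, with $c_n$ real and $\sum|c_n|e^{R\mu_n}<\infty$ for every $R$. Its \emph{extension} is $F_u=U+iV$, where
\[
U=\sum c_n\psi_n(\theta)\cosh(\mu_ns),\qquad V=\sum c_n(\sigma\psi_n')(\theta)\frac{\sinh(\mu_ns)}{\mu_n},
\]
and the last quotient means $s$ if $\mu_n=0$. The functions $F_u$ and $\partial_sF_u$ are continuous, $F_u=u$ on $\R$, and $|F_u|$ is symmetric. Moreover $F_u$ is locally absolutely continuous in $\theta$, and
\begin{equation}\label{CR}
U_\theta=\sigma^{-1}V_s,\qquad V_\theta=-\sigma U_s .
\end{equation}
For fixed $\theta$, the series defines an entire function of $s$. By \eqref{eig},
\begin{equation}\label{growth}
|F_u|\le C\sum n|c_n|e^{\mu_n|s|},
\end{equation}
also for complex $s$.

If $\sigma$ is constant, $F_u$ is holomorphic. The next result says that in general $F_u$ behaves like a holomorphic function on the exponential scale.

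\begin{proposition}\label{comp}
Let $u_j$ be as above, with $\|u_j\|=1$. Let $N_j\to\infty$ and $w_j=N_j^{-1}\log|F_{u_j}|$. Suppose that $w_j\le B(s)+o(1)$ locally uniformly, with $B$ continuous. Then there are a subsequence and a symmetric subharmonic function $w\le B$ with the following properties.
\begin{enumerate}
\item[(a)] For every $k\in\R$, $\max(w_j,k)\to\max(w,k)$ in $L^1$ of every horizontal or vertical segment.
\item[(b)] If $\zeta_j\to\zeta$, then $\limsup w_j(\zeta_j)\le w(\zeta)$.
\item[(c)] $\max_\R w\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\noindent\textbf{Step 1. Approximate Cauchy--Riemann equations.}
Fix $u$, a number $N>0$, and a smooth positive $2\pi$-periodic function $\varsigma(\theta)$. Put
\[
P=\varsigma^{1/2}U,\qquad Q=\varsigma^{-1/2}V,\qquad G=P+iQ,
\]
\[
r=\sigma/\varsigma,\qquad D=|r^{1/2}-r^{-1/2}|,\qquad b=\varsigma'/(2\varsigma),\qquad b_*=\|b\|_\infty/N .
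\]
By \eqref{CR}, $P_\theta=bP+r^{-1}Q_s$ and $Q_\theta=-bQ-rP_s$. Therefore
\begin{align}
G_\theta+iG_s&=b\overline G+(r^{-1}-1)Q_s+i(1-r)P_s,\label{dbar}\\
P_\theta Q_s-P_sQ_\theta&=rP_s^2+r^{-1}Q_s^2+b(PQ_s+QP_s).\label{jac}
\end{align}
On $\{G\ne0\}$, write locally $G=e^{N(g+i\varphi)}$ and set
\[
X=(\varphi_s,-\varphi_\theta),\qquad \En=\frac{(rP_s^2+r^{-1}Q_s^2)^{1/2}}{N|G|}.
\]
Both are globally defined on this set, and $\En$ is locally square integrable there. We put $g=-\infty$ where $G=0$.

Note that $r^{\pm1/2}\le1+D$, that $|\nabla g-X|=|G_\theta+iG_s|/(N|G|)$, and that $X\cdot\nabla g$ is the left side of \eqref{jac} divided by $N^2|G|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{three}
\begin{gathered}
|\nabla g-X|\le b_*+D\En,\qquad \max(|\nabla g|,|X|)\le b_*+3(1+D)\En,\\
X\cdot\nabla g\ge\En^2-b_*(1+D)\En .
\end{gathered}
\end{equation}

Let $\phi$ be continuous and compactly supported in $\{G\ne0\}$, with $\phi_\theta\in L^1$ and $\phi_s\in L^\infty$. Then
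\begin{equation}\label{div}
\int X\cdot\nabla\phi=0 .
\end{equation}
For smooth $\phi$, this holds because $X$ is locally a rotated gradient. The general case follows by mollifying $\phi$, since $\varphi_s$ is locally bounded and $\varphi_\theta$ is locally integrable.

As a first consequence, take $\varsigma=1$, so that $b=0$. Let $S$ be a closed square and $k>\max_{\partial S}g$. With $\phi=1_S(g-k)_+$, formulas \eqref{three} and \eqref{div} give $\En=0$ a.e.\ on $S\cap\{g>k\}$. Then $\nabla\phi=0$, so $\phi=0$. This proves the maximum principle
\begin{equation}\label{mp}
\max_S|F_u|=\max_{\partial S}|F_u|.
\end{equation}

\noindent\textbf{Step 2. Choice of $\varsigma$.}
The integral of $D^2=\sigma/\varsigma+\varsigma/\sigma-2$ over a period can be made arbitrarily small. Indeed, for $\varsigma=\min(R,\max(R^{-1},\sigma))$ with $R\geq1$ we have $D^2\le\sigma+\sigma^{-1}$, and $D\to0$ pointwise as $R\to\infty$. For fixed $R$, we mollify this function and use dominated convergence again.

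Repeating terms if necessary, we obtain smooth functions $\varsigma_j$ with
\[
D_j\to0\text{ in }L^2_{\rm loc},\qquad \|\log\varsigma_j\|_\infty+\|\varsigma_j'/\varsigma_j\|_\infty=o(N_j).
\]
We apply Step 1 to $(u_j,N_j,\varsigma_j)$. Then $b_{*,j}\to0$, and $g_j=w_j+o(1)$ uniformly. In particular the $g_j$ are locally uniformly bounded above.

\medskip
\noindent\textbf{Step 3. Energy estimate.}
Fix $k\in\R$ and $\chi\in C_c^\infty(\C)$ with $\chi\geq0$. Let $J_j$ be the $L^2$ norm of $\chi\En_j$ on $\{g_j>k\}$, which is finite. Taking $\phi=\chi^2(g_j-k)_+$ in \eqref{div} and using \eqref{three}, we get
\[
J_j^2\le b_{*,j}\int_{\{g_j>k\}}\chi^2(1+D_j)\En_j+2\int\chi|\nabla\chi|(g_j-k)_+\big(b_{*,j}+3(1+D_j)\En_j\big).
\]
The Cauchy--Schwarz inequality and Step 2 then give
\begin{equation}\label{cacc}
J_j\le6\,\big\|(g_j-k)_+\nabla\chi\big\|_{L^2}+o(1).
\end{equation}
So $\En_j1_{\{g_j>k\}}$ is bounded in $L^2_{\rm loc}$, and its product with $D_j$ tends to $0$ in $L^1_{\rm loc}$.

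Put $v_j^k=\max(g_j,k)$. By \eqref{three}, for every bounded measurable set $A$,
\begin{equation}\label{equi}
\int_A|\nabla v_j^k|\le3|A|^{1/2}\|\En_j\|_{L^2(A\cap\{g_j>k\})}+o(1).
\end{equation}
Thus $v_j^k$ is bounded in $W^{1,1}_{\rm loc}\cap L^\infty_{\rm loc}$. By a diagonal argument, we may assume that $v_j^k\to v^k$ in $L^1_{\rm loc}$ for every integer $k$, and hence for every real $k$.

\medskip
\noindent\textbf{Step 4. The limit is subharmonic.}
Let $\Psi$ be smooth, convex and constant on $(-\infty,k]$. Taking $\phi=\chi\Psi'(g_j)$ in \eqref{div}, we get
\[
\int\Psi'(g_j)X_j\cdot\nabla\chi=-\int\chi\Psi''(g_j)X_j\cdot\nabla g_j\le Cb_{*,j}\int_{\{g_j>k\}}\chi(1+D_j)\En_j=o(1).
\]
By \eqref{three} and Step 3, $\Psi'(g_j)(X_j-\nabla g_j)\to0$ in $L^1_{\rm loc}$. Hence $\int\Psi(v_j^k)\Delta\chi\ge-o(1)$. Let $j\to\infty$, and then let $\Psi$ tend uniformly to $\max(\cdot,k)$. We obtain $\Delta v^k\ge0$.

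Identify $v^k$ with its subharmonic representative. Then $v^k=\max(v^{k'},k)$ everywhere for $k'<k$. So $w=\lim_{k\to-\infty}v^k$ is subharmonic or identically $-\infty$, and $v^k=\max(w,k)$. It is symmetric, and $w\le B$.

\medskip
\noindent\textbf{Step 5. Traces.}
Let $I$ be a horizontal or vertical segment. Let $A_tv$ be the average of the translates of $v$, perpendicular to $I$, by distances between $0$ and $t\le1$. By \eqref{equi},
\[
\|v_j^k-A_tv_j^k\|_{L^1(I)}\le C\sqrt t+o(1).
\]
For fixed $t$, $A_tv_j^k\to A_tv^k$ in $L^1(I)$. By Lemma \ref{pot}(a), $A_tv^k\to v^k$ in $L^1(I)$ as $t\to0$. This proves (a).

\medskip
\noindent\textbf{Step 6. Pointwise upper bounds.}
Let $k>w(\zeta)$, and let $S_R$ be the closed square with center $\zeta$ and half-side $R$. By upper semicontinuity, $w<k$ on $S_{3R}$ for some $R>0$. So $(g_j-k)_+\to0$ in $L^2(S_{3R})$. By \eqref{cacc} and \eqref{equi}, $(g_j-k)_+\to0$ in $W^{1,1}(S_{2R})$.

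By Fubini's theorem, there are $R_j\in(R,2R)$ such that the norm of $(g_j-k)_+$ in $W^{1,1}(\partial S_{R_j})$ tends to $0$. Its maximum on $\partial S_{R_j}$ then tends to $0$ too. By \eqref{mp}, $w_j\le k+o(1)$ on $S_R$. This proves (b).

Finally, $\max_{[0,\pi]}|u_j|\ge(\int_0^\pi\sigma)^{-1/2}$. So (b) implies (c), and in particular $w\not\equiv-\infty$.
\end{proof}

\subsection{Proof of the observation inequality}

A \emph{regime with parameter $m\in[0,\infty]$} is a sequence of pairs $(\delta_j,L_j)$ of positive numbers such that $\delta_j$ is bounded, $L_j\to\infty$, and $m_j:=\delta_jL_j\to m$. Its \emph{scale} is
\[
N_j=1/\delta_j\quad\text{if }m<\infty,\qquad N_j=\sqrt{L_j/\delta_j}\quad\text{if }m=\infty .
\]
In both cases $N_j\to\infty$. By Lemma \ref{Phi}(c) and (d),
\begin{equation}\label{scale}
\frac{\Phi(m_j)}{\delta_jN_j}\to\Phi(m).
\end{equation}

\begin{proof}[Proof of Lemma \ref{obs}]
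Suppose that \eqref{obsineq} fails for some $\epsilon_j\to0$, $\tau_j<T_j\le T_0$ and initial data $v_j$. After passing to a subsequence, $(\delta_j,L_j)$ is a regime. Normalize $v_j$ so that $u_j=e^{-\delta_jH}\mathcal Tv_j=\sum c_{j,n}\psi_n$ has norm $1$. By \eqref{normal}, the left side of \eqref{obsineq} is then bounded, and hence so are both terms on the right. Using \eqref{scale}, we find for large $j$
\begin{equation}\label{contra}
\|u_j\|_E\le e^{-(\Phi(m)+\eta/2)N_j},\qquad |c_{j,n}|\le C\min\big(1,e^{L_j-\delta_j\mu_n^2}\big).
\end{equation}

We estimate \eqref{growth} for $|s|\le s_0$. For large $j$ we have $L_j\le C\delta_jN_j^2$ and $\delta_jN_j\ge1$. So, if $R$ is a large constant and $\mu\ge RN_j$,
\[
\delta_j\mu^2\ge\tfrac12R^2\delta_jN_j^2+\tfrac12R\mu\ge L_j+(s_0+1)\mu .
\]
The terms with $\mu_n\ge RN_j$ therefore have a bounded sum. It follows that
\[
|F_{u_j}|\le CN_j^2\exp\Big(\sup_{\mu\ge0}\big[\min(0,L_j-\delta_j\mu^2)+\mu|s|\big]\Big).
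\]
The supremum is at most $L_j+s^2/(4\delta_j)$. It equals $\sqrt{L_j/\delta_j}\,|s|$ when $|s|\le2\sqrt{m_j}$. Hence Proposition \ref{comp} applies with $B=B_m$, and also $w_j\le o(1)$ on $\R$.

Let $w$ be the limit. By Proposition \ref{comp}(a) and Lemma \ref{pot}(b), $w\le0$ on $\R$. By Proposition \ref{comp}(c), $w\in\mathcal S_m$. By \eqref{contra} and Chebyshev's inequality, the $\sigma\dd\theta$-measure of $\{\theta\in E:w_j(\theta)>-\Phi(m)-\eta/4\}$ tends to $0$. Since $\sigma>0$ a.e., Proposition \ref{comp}(a) gives $w\le-\Phi(m)-\eta/4$ a.e.\ on $E$. This contradicts the definition of $\Phi(m)$.
\end{proof}

\section{Null approximate impulse controllability}\label{s4}

To bound the cost from below, we test \eqref{mild} against functions that are very small on $E$. They must also have a substantial low-frequency part, because $e^{\tau\A}$ damps the high frequencies of $y_0$. We ensure this by making them nonnegative.

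\begin{lemma}\label{pos}
Let $\zeta_1,\dots,\zeta_p$ be distinct points of $\Sigma=\{0<\theta<\pi,\ s>0\}$, where $p\geq1$, and let $n\ge1$. There is $u\in\operatorname{span}(\psi_1,\dots,\psi_{2pn+1})$ such that $\|u\|=1$, $u\ge0$ on $[0,\pi]$, and
\begin{equation}\label{van}
\partial_s^lF_u(\zeta_i)=0\qquad(1\le i\le p,\ 0\le l<n).
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $\sigma$ is smooth and positive on $\R$. The conditions \eqref{van} are $2pn$ real linear equations, so they have a solution $u$ of norm $1$. We show that $u$ has no zero in $(0,\pi)$.

With $\varsigma=\sigma$, equation \eqref{dbar} reads $G_\theta+iG_s=b\overline G$. By the similarity principle \cite[Chapter III]{V}, on every disc $G$ is a holomorphic function times the exponential of a continuous function. So the zeros of $G$ are isolated, the index of each equals its order of vanishing, and the argument principle holds. The maps $G$ and $F_u$ have the same zeros and winding numbers.

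Let $M\le2pn+1$ be the largest index with $c_M\ne0$. Then $\mu_M>0$, since otherwise $F_u$ would be a nonzero constant. As $s\to\pm\infty$,
\[
2e^{-\mu_M|s|}F_u\to c_M\big(\psi_M\pm i\sigma\psi_M'/\mu_M\big)
\]
uniformly in $\theta$, and the limit never vanishes.

Let $d\in\{0,1,2\}$ be the number of Dirichlet ends. By Proposition \ref{SL}, $\psi_M$ has $Z=2(M-1)+d$ zeros modulo $2\pi$. The argument of $\psi_M+i\sigma\psi_M'/\mu_M$ is strictly decreasing, because $\psi_M(\sigma\psi_M')'-\sigma(\psi_M')^2<0$. It therefore drops by $\pi Z$ over an interval of length $2\pi$. Apply the argument principle to a tall rectangle of width $2\pi$ whose vertical sides avoid the zeros. The contributions of these sides cancel, since $F_u(\zeta+2\pi)=\pm F_u(\zeta)$. We find that $F_u$ has exactly $Z\le4pn+d$ zeros modulo $2\pi$, counted with multiplicity.

The points $\pm\zeta_i$ and $\pm\bar\zeta_i$ account for at least $4pn$ zeros, and the Dirichlet ends for at least $d$. So there are no others. Thus $u$ has constant sign on $(0,\pi)$, and we may take it positive.

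In general, choose smooth, positive, even, $2\pi$-periodic functions $\sigma^{(k)}$ such that $\sigma^{(k)}\to\sigma$ and $1/\sigma^{(k)}\to1/\sigma$ in $L^1(0,\pi)$. This is done by truncation and mollification. Pass to a subsequence along which the $2pn+1$ coefficients of the corresponding functions $u$ converge. By the continuity statement in Proposition \ref{SL}, the limit has all the required properties.
\end{proof}

We also need finite speed of propagation. Put $E_\rho=\{\theta\in[0,\pi]:\dist(\theta,E)\le\rho\}$.

\begin{lemma}\label{wave}
Let $\mathsf M(\mu)=\int\cos(t\mu)\dd\nu(t)$, where $\nu$ is a probability measure on $[-\rho,\rho]$. Then $\|\mathsf M(\sqrt H)u\|_E\le\|u\|_{E_\rho}$ for every finite sum $u=\sum c_n\psi_n$.
\end{lemma}

\begin{proof}
Let $Y=\cos(t\sqrt H)u$ and $W=\int_0^t\sigma Y_\theta\dd t'$. Then $W_t=\sigma Y_\theta$, $W_\theta=\sigma Y_t$, and $YW=0$ at $\theta=0,\pi$. The density $\mathsf e=\sigma Y^2+\sigma^{-1}W^2$ satisfies $\mathsf e_t=(2YW)_\theta$ and $|2YW|\le\mathsf e$. Hence $\int_0^\pi\Psi(t+\dist(\theta,E))\,\mathsf e\dd\theta$ is nonincreasing in $t$ for every smooth nonincreasing $\Psi$. Letting $\Psi$ decrease to $1_{(-\infty,\rho]}$ gives $\|Y(t)\|_E\le\|u\|_{E_\rho}$ for $0\le t\le\rho$. Since $Y$ is even in $t$, it remains to integrate with respect to $\nu$.
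\end{proof}

\begin{lemma}\label{low}
Assume Hypotheses \ref{H1} and \ref{H2}. Let $z=\sum z_n\psi_n$ satisfy $\sum n^3|z_n|<\infty$, and suppose that $z$ vanishes identically on no subinterval of $(0,\pi)$. Consider a regime with parameter $m$ and scale $N_j$. If
\begin{equation}\label{ctrl}
\|e^{-\delta_jH}(z+1_Ef_j)\|\le Ce^{-L_j},
\end{equation}
then $\liminf N_j^{-1}\log\|f_j\|_E\ge\Phi(m)$.
\end{lemma}

\begin{proof}
By Lemma \ref{Phi}(c), $\gamma^2\ge\Phi(0)>0$, so $\Phi(m)>0$. Fix $0<k<\Phi(m)$. Every subsequence of a regime is a regime. It therefore suffices to find a subsequence along which $N_j^{-1}\log\|f_j\|_E\ge k-o(1)$.

\medskip
\noindent\textbf{Step 1. A competitor with one peak and linear growth.}
Choose $w\in\mathcal S_m$, $k'>k$ and $r_0\in(0,1)$ such that $w\le-k'$ a.e.\ on $E$ and $r_0k'>k$. By Hypothesis \ref{H2} and Lemma \ref{pot}(b), $w\le-k'$ on $\overline E$. So $r_0w<-k$ in a neighborhood of $\pm\overline E$.

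Let $\theta_0\in[0,\pi]$ be a zero of $w$. Pick $\xi\in(0,\pi)$ close to $\theta_0$ with $z(\xi)\ne0$. Changing the signs of $z$ and $f_j$ if necessary, we assume $z(\xi)>0$. Define
\[
w^{(1)}(\zeta)=\max_\pm\Big[r_0\,w(\pm\zeta+\theta_0-\xi)+(1-r_0)\log\Big|\cos\frac{\pm\zeta-\xi}2\Big|\Big].
\]
This function is symmetric and subharmonic. Since $\log\cosh(s/2)\le B_m(s)/2$, we have $w^{(1)}\le\frac{1+r_0}2B_m$. If $\xi$ is close enough to $\theta_0$, then
\begin{equation}\label{peak}
w^{(1)}(\xi)=0,\qquad w^{(1)}<0\text{ on }[0,\pi]\setminus\{\xi\},\qquad w^{(1)}<-k\text{ on }\overline E .
\end{equation}

Fix $r\in(\frac{1+r_0}2,1)$. There are $\Lambda,R>0$ and $C_0>k$ such that
\[
\Lambda|s|-C_0\le rB_m(s)\ \text{ for all }s,\qquad \Lambda R-C_0>\tfrac{1+r_0}2B_m(R).
\]
For $m<\infty$, take the tangent to $rB_m$ at a large $R$. For $m=\infty$, take $\Lambda=r$, $C_0=k+1$ and $R$ large. Put $w^{(2)}=\max(w^{(1)},\Lambda|s|-C_0)$ for $|s|<R$, and $w^{(2)}=\Lambda|s|-C_0$ elsewhere. Then $w^{(2)}$ is symmetric and subharmonic, $w^{(2)}\le rB_m$, and $w^{(2)}$ also satisfies \eqref{peak}.

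Choose $c_0>0$ and an open interval $J\subset(0,\pi)$ containing $\xi$ on which $z\ge2c_0$. Next choose $\rho>0$ so small that $w^{(2)}<-k$ on $E_\rho$ and
\begin{equation}\label{rho}
\rho^2\sum\mu_n^2|z_n|\,\|\psi_n\|_\infty\le c_0 .
\end{equation}
Finally, using upper semicontinuity, choose $\eta>0$ so small that
\begin{equation}\label{eta}
w^{(2)}\le-k-3\eta\text{ on }E_\rho,\qquad w^{(2)}\le-4\eta\text{ on }[0,\pi]\setminus J,\qquad 4\eta\le(1-r)\rho^2/16 .
\end{equation}

\noindent\textbf{Step 2. Discretization.}
By symmetry, $w^{(2)}$ is a function of $\cos\zeta$. This function is subharmonic on $\C$, the points $\pm1$ being removable. Near infinity it is harmonic and equals $\Lambda\log|\cdot|+O(1)$. By the Riesz representation,
\[
w^{(2)}(\zeta)=c+\Lambda\int\log|\cos\zeta-x|\dd\nu(x),
\]
where $\nu$ is a compactly supported probability measure on $\C$, invariant under conjugation.

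The cosine maps $\Sigma$ onto the open lower half-plane. So $\nu$ is a weak limit of uniform measures on sets $\{\cos\zeta_i,\cos\bar\zeta_i:1\le i\le p\}$, with distinct points $\zeta_i$ in a fixed bounded part of $\Sigma$. The potentials of these measures converge in $L^1_{\rm loc}$. Also, the essential supremum of $w^{(2)}$ on $\R$ is $0$, by Lemma \ref{pot}(b). By (H), we can therefore fix $p$ and the $\zeta_i$ so that
\[
w^{(3)}(\zeta)=c+\frac\Lambda{2p}\sum_{i=1}^p\log\big|(\cos\zeta-\cos\zeta_i)(\cos\zeta-\cos\bar\zeta_i)\big|
\]
satisfies $\max_\R w^{(3)}\ge-\eta$ and
\begin{equation}\label{w3}
\begin{gathered}
w^{(3)}\le rB_m+\eta\ \text{ for }|s|\le2\Lambda+1,\\
w^{(3)}\le-k-2\eta\text{ on }E_\rho,\qquad w^{(3)}\le-3\eta\text{ on }[0,\pi]\setminus J .
\end{gathered}
\end{equation}

\noindent\textbf{Step 3. Nonnegative sums with this limit.}
Let $u_j=\sum c_{j,n}\psi_n$ be given by Lemma \ref{pos}, with the points $\zeta_i$ and the order $n_j=\lfloor\Lambda N_j/(2p)\rfloor$. By \eqref{eig}, all its frequencies satisfy $\mu_n\le(\Lambda+o(1))N_j$. By \eqref{growth}, Proposition \ref{comp} applies with $B=\Lambda|s|$. We pass to the subsequence and call the limit $w_*$. Then $\max_\R w_*=0$.

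The Schwarz lemma in the complex variable $s$, with \eqref{growth} and \eqref{van}, gives $|F_{u_j}(\zeta_i+it)|\le e^{CN_j}t^{n_j}$ for $0<t<1$. By Proposition \ref{comp}(a),
\[
w_*(\zeta_i+it)\le C+\frac\Lambda{2p}\log t\quad\text{for a.e.\ }t\in(0,1).
\]
By Lemma \ref{pot}(c) and symmetry, the Riesz measure of $w_*$ has mass at least $\Lambda/(2p)$ at each of the points $\pm\zeta_i,\pm\bar\zeta_i$ modulo $2\pi$. In other words, $\Delta(w_*-w^{(3)})\ge0$.

So $w_*-w^{(3)}$ agrees a.e.\ with a periodic subharmonic function. That function is bounded above, because $w_*\le\Lambda|s|$ and $w^{(3)}=\Lambda|s|+O(1)$ for large $|s|$. Hence it is constant, and
\[
w_*=w^{(3)}-\max_\R w^{(3)}\le w^{(3)}+\eta .
\]
Now \eqref{w3} and Proposition \ref{comp}(b) give, for large $j$,
\begin{equation}\label{uj}
\begin{gathered}
|F_{u_j}|\le e^{(rB_m(s)+3\eta)N_j}\ \text{ for }|s|\le2\Lambda+1,\\
0\le u_j\le e^{-kN_j}\text{ on }E_\rho,\qquad 0\le u_j\le e^{-\eta N_j}\text{ on }[0,\pi]\setminus J .
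\end{gathered}
\end{equation}
Put $I_j=\int_0^\pi u_j\sigma\dd\theta$. Since $u_j\ge0$ and $\|u_j\|=1$, \eqref{eig} gives
\begin{equation}\label{mass}
I_j\ge\|u_j\|_\infty^{-1}\ge C^{-1}N_j^{-2},\qquad |c_{j,n}|\le CnI_j .
\end{equation}

\noindent\textbf{Step 4. Running the equation backwards.}
We construct multipliers $\mathsf M_j$ as in Lemma \ref{wave} such that $\tilde u_j=\mathsf M_j(\sqrt H)u_j$ satisfies
\begin{equation}\label{back}
e^{-L_j}\|e^{\delta_jH}\tilde u_j\|=o(I_j).
\end{equation}

If $m=\infty$, take $\mathsf M_j=1$. Here $\Lambda=r$ and $\delta_jN_j^2=L_j$, so the left side of \eqref{back} is at most $e^{-(1-r^2-o(1))L_j}$. Since $L_j\ge N_j$ for large $j$, \eqref{back} follows from \eqref{mass}.

Let $m<\infty$, so that $\delta_j=1/N_j$. Let $\mathsf M_0$ be the Fourier transform of a smooth even probability density supported in $[-\rho/2,\rho/2]$. Put
\[
\mathsf M_j(\mu)=\mathsf M_0(\mu)\cos^{l_j}\Big(\frac{\rho\mu}{2l_j}\Big),\qquad l_j=\lfloor\rho^2N_j/8\rfloor .
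\]
This is the Fourier transform of an even probability measure on $[-\rho,\rho]$.

Consider first the frequencies $\mu\le\rho N_j/4$. For large $j$ we have $\rho\mu/(2l_j)\le\pi/2$. Since $0\le\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$, it follows that $e^{\delta_j\mu^2}|\mathsf M_j(\mu)|\le|\mathsf M_0(\mu)|$. By \eqref{mass}, these frequencies contribute to the left side of \eqref{back} at most
\[
Ce^{-L_j}I_j\Big(\sum n^2\mathsf M_0(\mu_n)^2\Big)^{1/2}=o(I_j).
\]

Now let $\mu_n=tN_j$ with $\rho/4<t\le\Lambda+o(1)$. Let $U_j=\operatorname{Re}F_{u_j}$. Then $c_{j,n}\cosh(\mu_ns)=\langle U_j(\cdot,s),\psi_n\rangle$. Taking $s=2t$ in \eqref{uj}, we get
\[
|c_{j,n}|\le C\exp\big(N_j[r(m+t^2)+3\eta-2t^2]\big).
\]
Since $L_j=(m+o(1))N_j$, the last condition in \eqref{eta} gives
\[
e^{-L_j+\delta_j\mu_n^2}|c_{j,n}|\le C\exp\big(N_j[-(1-r)(m+t^2)+3\eta+o(1)]\big)\le Ce^{-\eta N_j/2}.
\]
There are $O(N_j)$ such terms, and $|\mathsf M_j|\le1$. With \eqref{mass}, this proves \eqref{back}.

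\medskip
\noindent\textbf{Step 5. Testing the control.}
By \eqref{ctrl} and \eqref{back},
\[
\langle z+1_Ef_j,\tilde u_j\rangle=\big\langle e^{-\delta_jH}(z+1_Ef_j),e^{\delta_jH}\tilde u_j\big\rangle=o(I_j).
\]
We have $|1-\mathsf M_j(\mu)|\le\rho^2\mu^2$, so \eqref{rho} gives $\|\mathsf M_j(\sqrt H)z-z\|_\infty\le c_0$. In particular $\mathsf M_j(\sqrt H)z\ge c_0$ on $J$. By \eqref{uj} and \eqref{mass},
\[
\langle z,\tilde u_j\rangle=\langle\mathsf M_j(\sqrt H)z,u_j\rangle\ge c_0I_j-Ce^{-\eta N_j}=(c_0-o(1))I_j .
\]
On the other hand, $\|\tilde u_j\|_E\le Ce^{-kN_j}$ by Lemma \ref{wave} and \eqref{uj}. Hence $\|f_j\|_E\ge C^{-1}N_j^{-2}e^{kN_j}$ for large $j$, as required.
\end{proof}

We can now state and prove the main result, in the notation \eqref{var}.

\begin{theorem}\label{main}
Assume Hypothesis \ref{H1}. Then system \eqref{sys} is null approximately impulse controllable for all $0<\tau<T$. Moreover, for every $T_0>0$ the following statements hold as $\epsilon\to0$.
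\begin{enumerate}
\item[(i)] Uniformly for $0<\tau<T\le T_0$,
\[
\log\PP(T,\epsilon)\le\frac{\Phi(\delta L)}\delta+o\Big(\frac1\delta+\sqrt{\frac L\delta}\Big).
\]
Here $\Phi(\delta L)\le\gamma\sqrt{\delta L}+\gamma^2$ and $\gamma\le2\log\cot(|E|/4)$.
\item[(ii)] If Hypothesis \ref{H2} also holds, then, uniformly for $0<\tau<T\le T_0$,
\begin{equation}\label{law}
\log\PP(T,\epsilon)=(1+o(1))\,\frac{\Phi(\delta L)}\delta .
\end{equation}
In particular, for fixed $\tau$ and $T$,
\begin{equation}\label{fixed}
\lim_{\epsilon\to0}\frac{\log\PP(T,\epsilon)}{\sqrt{\log(1/\epsilon)}}=\frac{\ell\,\gamma}{\pi\sqrt{T-\tau}}>0 .
\end{equation}
\item[(iii)] Assume Hypothesis \ref{H2}, and fix $\tau\in(0,T_0)$ and $y_0\ne0$. Then \eqref{law} holds with $\PP(T,\epsilon;y_0)$ in place of $\PP(T,\epsilon)$, uniformly for $T\in(\tau,T_0]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\epsilon\le\epsilon_0$, and let $K$ be the exponential factor in \eqref{obsineq}. For $\|y_0\|=1$, consider the set
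\[
\mathcal C=\big\{e^{(T-\tau)\A}1_\omega f+g:\ \|f\|_{L^2(\omega)}\le K,\ \|g\|\le\epsilon\big\}.
\]
It is convex and weakly compact. By Lemma \ref{obs}, its support function at any $v\in L^2(0,1)$ is
\[
K\|e^{(T-\tau)\A}v\|_{L^2(\omega)}+\epsilon\|v\|\ge\|e^{T\A}v\|\ge\langle-e^{T\A}y_0,v\rangle .
\]
By the Hahn--Banach theorem, $-e^{T\A}y_0\in\mathcal C$. In view of \eqref{mild}, this gives $\PP(T,\epsilon)\le K$. Controllability follows, since a control for one accuracy also serves for any larger $\epsilon$. As $\eta$ is arbitrary, (i) follows, with Lemma \ref{Phi}.

(ii) Under Hypothesis \ref{H2}, Lemma \ref{Phi}(c) gives $\Phi(m)\ge c(1+\sqrt m)$ for all finite $m$, with $c>0$. So (i) gives the upper bound in \eqref{law}.

Suppose that the lower bound fails. Then there are $c'<1$, $\epsilon_j\to0$ and $\tau_j<T_j\le T_0$ such that $\log\PP(T_j,\epsilon_j)<c'\Phi(m_j)/\delta_j$. We may assume that $(\delta_j,L_j)$ is a regime. Take $y_0=\mathcal T^{-1}\psi_1$. Then $e^{\tau_j\A}y_0$ is a multiple of $y_0$, with a factor bounded above and below. By \eqref{mild} and \eqref{normal}, we obtain functions $f_j$ satisfying \eqref{ctrl} with $z=\psi_1$ and
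\[
\log\|f_j\|_E\le c'\Phi(m_j)/\delta_j+C .
\]
By \eqref{scale}, this contradicts Lemma \ref{low}. Formula \eqref{fixed} follows from \eqref{law} and Lemma \ref{Phi}(c).

(iii) The upper bound follows from (ii). For the lower bound, repeat the last argument with $z=\mathcal Te^{\tau\A}y_0$. Its coefficients decay faster than any power of $n$, so we only need to check that it vanishes on no interval. Suppose that $e^{\tau\A}y_0$ vanishes on an interval. Apply Lemma \ref{obs} with that interval as $\omega$ and with $T=T_0=2\tau$. We get $\|e^{2\tau\A}y_0\|\le\epsilon\|y_0\|$ for all small $\epsilon$. Hence $y_0=0$, a contradiction.
\end{proof}

\begin{remark}
Let $\omega=(x_1,x_2)\neq(0,1)$ and $\theta_i=\vartheta(x_i)$. Lemma \ref{Phi}(a) and the formula for the Green function of a segment give
\[
\gamma=\arcosh\frac{2+|\cos\theta_1+\cos\theta_2|}{\cos\theta_1-\cos\theta_2}.
\]
For $\theta_1=0$ this equals $2\log\cot(\theta_2/4)$. So the bound for $\gamma$ in (i) is attained: among all sets with a given value of $\int_\omega a^{-1/2}$, an interval at the boundary has the largest $\gamma$. For $a=x^\alpha$ we have $\ell=2/(2-\alpha)$ and $\vartheta(x)=\pi x^{1-\alpha/2}$, and \eqref{fixed} becomes \eqref{model}.
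\end{remark}

\begin{remark}
Under Hypothesis \ref{H2}, formula \eqref{law} also covers late impulses. If $\epsilon\to0$ and $(T-\tau)\log(1/\epsilon)\to0$ with $T\le T_0$, then $(T-\tau)\log\PP(T,\epsilon)\to\ell^2\Phi(0)/\pi^2>0$. The function $\Phi$ describes the transition between this behavior and \eqref{fixed}.
\end{remark}

\begin{remark}
Suppose that $\A\le0$, as in \cite{EO}. The semigroup is then contractive, so the cost is nonincreasing in each of the variables $\tau$, $T-\tau$ and $\epsilon$. Put $\Theta=1+1/(T-\tau)$. Part (i) with $T_0=2$ gives $\log\PP(T,\epsilon)\le C(\Theta+\sqrt{\Theta L})$ for all $0<\tau<T$ and $0<\epsilon<1$. For $\epsilon\geq1$ the cost is zero. By Young's inequality, the bound \eqref{old} therefore holds for every set of positive measure and every $\beta>0$, with $C$ depending on both.
\end{remark}

\section{Conclusion}\label{s5}

When $1/a$ and $q$ are integrable, one impulse on any set of positive measure gives null approximate controllability, for all real separated boundary conditions. Under Hypothesis \ref{H2} and for bounded times, the logarithm of the cost is asymptotic to $\Phi(\delta L)/\delta$ as $\epsilon\to0$. To this order, the equation enters only through the length element $a^{-1/2}\dd x$.

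Three questions are not settled here. For sets that fail Hypothesis \ref{H2}, we prove only the upper bound. For finite $m$, the number $\Phi(m)$ is characterized and estimated, but not computed in closed form. Finally, the proof of Proposition \ref{comp} uses $1/a\in L^1$, so it does not cover $a=x^\alpha$ with $1\le\alpha<2$.

\end{document}
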